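\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathbf{X}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\e}{\boldsymbol{e}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\Proj}{\boldsymbol{\Psi}}

\title{Characterizing first return time equivalence\\ with a single reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the characterization, due to Thapar, Lambiotte, and Cantwell, of nodes that share a random walk first return time distribution (FRTD).
First, we prove in one cycle of three implications that equal FRTDs, an orthogonal symmetry between the nodes, and equal spectral weights are the same condition.
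The symmetry is a reflection of Godsil and Smith.
Constructing it at the outset removes the step in which earlier proofs recover the weights by residues or interpolation.
Second, we place FRTD equivalence strictly between isomorphism and cospectrality, using examples that can be checked by hand.
\end{abstract}

\section{Introduction}

Random walks are a standard means of probing a network from one of its nodes.
A natural quantity to record is the time the walk takes to come back, and Thapar, Lambiotte, and Cantwell \cite{TLC} have proposed its law, the \emph{first return time distribution} (FRTD), as a node embedding.
Their theory says exactly what the embedding retains.
Two nodes, possibly in different graphs, have the same FRTD if and only if they have the same spectral weights \cite[Theorem~2.4]{TLC}.
Within one graph, this happens if and only if an orthogonal matrix that commutes with the normalized adjacency matrix carries one node to the other \cite[Theorem~2.7]{TLC}.
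For whole graphs, the resulting equivalence is strictly weaker than isomorphism and strictly stronger than cospectrality.

Closely related statements have been proved in several settings.
First returns are tied to general returns by the renewal equation \cite[Chapter~XIII]{Feller}, which Fuhlbr\"uck et al.\ \cite[Lemma~2.3]{FKVZ} apply to closed walks just as we shall.
Benjamini et al.\ \cite{BKLRT} recover from the FRTD the eigenvalues visible at a node, as reciprocals of poles of a generating function.
The closest work is that of Godsil and Smith on cospectral vertices \cite[Theorem~3.1 and Lemma~11.1]{GS}; see also \cite{EKL,FZW}.
They characterize equality of closed walk counts both by spectral weights and by an orthogonal symmetry.
Their arguments apply to any real symmetric matrix, and together with the renewal equation they give the shortest earlier route that we know to the two theorems above.

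Both that route and the original proof contain an inversion step.
The return probabilities are the moments of the spectral weights, and the weights have to be recovered from them.
In \cite{TLC} this is done by matching poles and residues, with a separate argument for the eigenvalue zero.
In \cite{GS} it is done by writing the spectral projections as polynomials in the matrix, that is, by interpolation.

In this note we show that the step can be left out.
The symmetry, which must be constructed in any case, can be written down from the return probabilities as the reflection in one subspace.
Spectral weights are squared lengths, so the reflection preserves them.
The reflection is that of \cite[Lemma~11.1]{GS}.
Our contribution is the order of the argument, which turns the two theorems into a single cycle of implications and needs only the Markov property and the diagonalizability of symmetric matrices.

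\section{Theory}

\subsection{Notation and background}

Graphs are finite and undirected, with positive edge weights and no isolated nodes.
They need not be connected.
Let $\mathbf{A}$ be the weight matrix of a graph on $n$ nodes and $\mathbf{D}$ the diagonal matrix of degrees $d_i=\sum_j A_{ij}$.
The random walk has transition matrix $\mathbf{D}^{-1}\mathbf{A}$, and the normalized adjacency matrix is the symmetric matrix $\X=\mathbf{D}^{-1/2}\mathbf{A}\mathbf{D}^{-1/2}$.
Two graphs are \emph{cospectral} if their matrices $\X$ have the same eigenvalues, counted with multiplicity.

Write $\e_i$ for the $i$th standard basis vector and $\Proj_\lambda$ for the orthogonal projection onto $\ker(\X-\lambda\mathbf{I})$.
The \emph{spectral weight} of node $i$ at a real number $\lambda$ is
\begin{equation}
  w_i(\lambda)=|\Proj_\lambda\e_i|^2=(\Proj_\lambda)_{ii}.
\end{equation}
Equivalently, as in \cite{TLC}, it is the sum of the squared $i$th entries of an orthonormal basis of $\ker(\X-\lambda\mathbf{I})$.

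Let $p_i(t)$ be the probability that a walk started at $i$ is at $i$ after $t$ steps, so $p_i(0)=1$.
The matrices $\mathbf{D}^{-1}\mathbf{A}$ and $\X=\sum_\lambda\lambda\Proj_\lambda$ are conjugate by a diagonal matrix, and hence
\begin{equation}\label{eq:moments}
  p_i(t)=(\X^t)_{ii}=\sum_\lambda w_i(\lambda)\,\lambda^t .
\end{equation}

\subsection{First return time distributions}

The FRTD of node $i$ is the sequence $f_i(t)$, $t\geq1$, of probabilities that a walk started at $i$ first comes back at step $t$.

\begin{definition}[FRTD equivalence \cite{TLC}]
Nodes $i$ and $j$, in one graph or in two, are \emph{FRTD equivalent} if $f_i=f_j$.
Two graphs are \emph{FRTD equivalent} if their nodes can be matched one-to-one in FRTD equivalent pairs.
\end{definition}

Splitting a return according to the time of the first return gives the renewal equation
\begin{equation}\label{eq:renewal}
  p_i(t)=f_i(t)+\sum_{s=1}^{t-1}f_i(s)\,p_i(t-s),\qquad t\geq1 .
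\end{equation}
The sum involves only times before $t$, so each of the sequences $p_i$ and $f_i$ determines the other recursively.
Thus $f_i=f_j$ if and only if $p_i=p_j$.

The following statement combines Theorems~2.4 and~2.7 of \cite{TLC}.

\begin{theorem}\label{thm:main}
For nodes $i$ and $j$ of a graph, the following are equivalent:
\begin{enumerate}
  \item[\textup{(a)}] $i$ and $j$ are FRTD equivalent;
  \item[\textup{(b)}] some orthogonal matrix $\Q$ satisfies $\Q\X=\X\Q$ and $\Q\e_i=\e_j$;
  \item[\textup{(c)}] $w_i(\lambda)=w_j(\lambda)$ for every $\lambda$.
\end{enumerate}
Conditions \textup{(a)} and \textup{(c)} are also equivalent when $i$ and $j$ lie in different graphs.
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b).
Let $\Q$ be the reflection in the subspace
\[
  S=\{\x\in\mathbb{R}^n : (\X^t\x)_i=(\X^t\x)_j \text{ for all } t\geq0\},
\]
so that $\Q$ acts as $+1$ on $S$ and as $-1$ on $S^\perp$.
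The matrix $\X$ maps $S$ into $S$ and, being symmetric, $S^\perp$ into $S^\perp$.
It therefore commutes with $\Q$.
Taking $t=0$ shows that $\e_i-\e_j\in S^\perp$.
Entries $i$ and $j$ of $\X^t(\e_i+\e_j)$ are $p_i(t)+(\X^t)_{ij}$ and $p_j(t)+(\X^t)_{ji}$, which agree by (a) and symmetry, so $\e_i+\e_j\in S$.
Hence
\[
  2\Q\e_i=\Q(\e_i+\e_j)+\Q(\e_i-\e_j)=(\e_i+\e_j)-(\e_i-\e_j)=2\e_j .
\]

(b)$\Rightarrow$(c).
The isometry $\Q$ maps each eigenspace of $\X$ onto itself and $\e_i$ to $\e_j$.
The projections of $\e_i$ and $\e_j$ onto that eigenspace therefore have the same length.

(c)$\Rightarrow$(a).
Equation~\eqref{eq:moments} gives $p_i=p_j$, and so $f_i=f_j$.

For nodes of different graphs, apply the above to the disjoint union.
This leaves FRTDs unchanged because a walk stays in its own graph, and it leaves spectral weights unchanged because $\X$ is block diagonal.
\end{proof}

The statement for graphs follows by summing over nodes.

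\begin{corollary}\label{cor:graphs}
Isomorphic graphs are FRTD equivalent, and FRTD equivalent graphs are cospectral.
Neither converse holds.
\end{corollary}

\begin{proof}
Relabeling does not change the walk, which gives the first claim.
The multiplicity of $\lambda$ is $\operatorname{tr}\Proj_\lambda=\sum_i w_i(\lambda)$, so Theorem~\ref{thm:main} gives the second.

For the converses, start a walk on the side of size $a$ of the complete bipartite graph $K_{a,b}$.
At odd times it is on the other side, and at times $2,4,6,\dots$ it is at independent uniform nodes of the starting side.
The FRTD is thus
\[
  f(2k)=\frac1a\Bigl(1-\frac1a\Bigr)^{k-1},\qquad f(2k-1)=0\qquad(k\geq1),
\]
which determines $a$ and does not depend on $b$.

The graphs $K_{1,1}\sqcup K_{2,2}$ and $K_{1,2}\sqcup K_{1,2}$ both have sides of sizes $1,1,2,2$, so they are FRTD equivalent.
They have five and four edges, so they are not isomorphic.

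The graphs $K_{2,2}$ and $K_{1,3}$ have different side sizes, so they are not FRTD equivalent.
In both, $\X$ has rank two, trace zero, and the eigenvalue $1$, so both have spectrum $(1,0,0,-1)$.
\end{proof}

We claim no novelty for these small examples.
The last pair is the one used in \cite{TLC}, where a smallest non-isomorphic FRTD equivalent pair is also drawn.
Appendix~\ref{app:connected} gives a connected pair.

\section{Discussion}

We have obtained both characterizations of FRTD equivalence from three implications, where proving them separately takes four.
The one we never prove directly is (a)$\Rightarrow$(c), which is where residues, interpolation, or a uniqueness theorem for moments would enter.
Nothing has been added in its place.
The original proof and the route through \cite{GS} each already use Eq.~\eqref{eq:moments}, a form of Eq.~\eqref{eq:renewal}, a construction of $\Q$, and an argument for the converse of that construction.
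Our only other device is the disjoint union.

The construction of $\Q$ also involves less bookkeeping.
In \cite{TLC,FZW} it is assembled eigenspace by eigenspace, which requires (c) to be known first.
In \cite{GS} it is defined and checked on three subspaces: the spans of the vectors $\X^t(\e_i+\e_j)$ and of the vectors $\X^t(\e_i-\e_j)$, and the complement of their sum.
The second of these is $S^\perp$, so our matrix is theirs, described by its mirror alone.
Zero eigenvalues, repeated eigenvalues, and vanishing weights need no separate treatment.

The mirror has a direct reading in network terms.
It consists of the signals that look the same at $i$ and at $j$ however long they are propagated by $\X$.
Two nodes are FRTD equivalent exactly when a unit impulse at both is such a signal.

Our argument does not address how often equivalence occurs, and so has no bearing on the conjecture of \cite{TLC} that almost every graph is determined by its FRTDs.

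\appendix

\section{Connected graphs with matching FRTDs}\label{app:connected}

A connected non-isomorphic pair of FRTD equivalent graphs is displayed in \cite[Appendix~A]{TLC}.
That pair is also asymmetric and has simple eigenvalues.
We do not aim for these extra properties, and give instead a pair whose equivalence needs no calculation.
The method is Schwenk's exchange of limbs \cite{Schwenk}.
Related exchanges are known to preserve the normalized spectrum \cite{Butler,BG} or the FRTD of a root \cite{BKLRT}.

All edges here have unit weight.
A \emph{ring} at a node $r$ is a $4$-cycle through $r$ and three new nodes.
A \emph{fork} at $r$ is a pair of paths of length two from $r$, on four new nodes.
We call either a \emph{limb}, and give each new node a \emph{level}, $1$ or $2$, equal to its distance from $r$.

\begin{lemma}\label{lem:limb}
Exchanging a ring at $r$ for a fork at $r$ preserves the FRTD of $r$ and of every node outside the limb.
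\end{lemma}

\begin{proof}
Whenever the walk is at one of the limb's new nodes, record only its level.
For either limb, $r$ has two edges to level $1$; from level $1$ the walk moves to $r$ or to level $2$ with equal probability; and from level $2$ it moves to level $1$.
The recorded process is therefore the same Markov chain in both graphs.
\end{proof}

Now take an edge $uv$.
Form $H_1$ by attaching two rings at $u$ and two forks at $v$, and form $H_2$ by attaching one ring and one fork at each end (Fig.~\ref{fig:pair}).

\begin{figure}[ht]
\centering
\newcommand{\drawring}[2]{\begin{scope}[shift={(#1,0)},rotate=#2]
  \draw (0,0)--(.6,.25) node[v]{}--(1.2,0) node[v]{}--(.6,-.25) node[v]{}--(0,0);
  \end{scope}}
\newcommand{\drawfork}[2]{\begin{scope}[shift={(#1,0)},rotate=#2]
  \draw (0,0)--(.6,.25) node[v]{}--(1.2,.25) node[v]{};
  \draw (0,0)--(.6,-.25) node[v]{}--(1.2,-.25) node[v]{};
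  \end{scope}}
\begin{tikzpicture}[v/.style={circle,fill,inner sep=1.5pt}]
  \draw (0,0) node[v]{}--(1.2,0) node[v]{};
  \drawring{0}{135}\drawring{0}{225}\drawfork{1.2}{45}\drawfork{1.2}{-45}
  \node at (.2,.25) {$u$}; \node at (1,.25) {$v$}; \node at (.6,-1.3) {$H_1$};
  \draw (6,0) node[v]{}--(7.2,0) node[v]{};
  \drawring{6}{135}\drawfork{6}{225}\drawring{7.2}{45}\drawfork{7.2}{-45}
  \node at (6.2,.25) {$u$}; \node at (7,.25) {$v$}; \node at (6.6,-1.3) {$H_2$};
\end{tikzpicture}
\caption{Two arrangements of two rings and two forks.}
\label{fig:pair}
\end{figure}

\begin{proposition}
The graphs $H_1$ and $H_2$ are FRTD equivalent but not isomorphic.
In $H_1$, the nodes $u$ and $v$ are FRTD equivalent but no automorphism maps one to the other.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:limb}, we may find the FRTD of $u$, $v$, or a ring node after turning both forks into rings.
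This makes $H_1$ and $H_2$ the same graph, in which $\{u,v\}$ is an orbit of the automorphism group, as is each level.
Likewise, we may find the FRTD of a fork node after turning both rings into forks.
So $u$ and $v$ have one common FRTD in both graphs, and the FRTD of any other node depends only on its level and its type of limb.
Each graph has two limbs of each type, which gives the required matching.

Finally, the two cycles of $H_1$ share a node while those of $H_2$ are disjoint, and in $H_1$ the node $u$ lies on a cycle while $v$ does not.
\end{proof}

\end{document}
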